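# Doubly High-Dimensional Contextual Bandits: When Joint Assortment-Pricing Needs No Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer sees a high-dimensional context, fills $K$ display slots with products and prices, and observes only total revenue. Cai, Chen, Wainwright and Zhao model this revenue by a bilinear form of rank $r$ in a $d_a$-dimensional action and a $d_x$-dimensional context, and ask for sharp regret bounds. We give upper and lower bounds that match up to logarithmic factors and a burn-in term, for Gaussian contexts and slots that respond to distinct combinations of the latent factors. The rate depends on the menu of options for a slot through one property. If the convex hull of the menu has no continuous symmetry, the regret is of order $r(d_a+d_x)\log T$. It is attained by a computationally simple policy that eventually becomes purely greedy. Otherwise an additional regret of order $K\sqrt T$ is unavoidable. Every finite catalog with bounded price ranges falls in the first case. The main step is an inequality showing that total revenue under greedy play separates the slots almost as well as a randomized experiment. For pure assortment decisions with evenly spread products, the coefficient of $\log T$ is $rK^{r/(r-1)}$ up to a logarithmic factor. Additional latent factors therefore make learning easier until their number reaches order $\log K$.

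## 1. Introduction

Online retailers choose many products and prices at once, and their experiments are paid for in lost revenue. Low-rank models reduce the number of parameters that must be learned. Existing guarantees for these models still grow at least as $\sqrt T$ over $T$ rounds, and the policies behind them keep experimenting.

A firm that follows its current estimate also varies its decisions, because the context varies. This variation is free, but it is far from a randomized experiment. Hundreds of decisions move together as deterministic functions of a few latent factors, and only the sum of their effects is recorded. This paper asks whether such variation is enough to learn the model, and at what cost in the two dimensions.

### 1.1. Background and Our Approach

In the model of Cai et al. (2023), the mean reward is $a^\top\Theta^*x$ for an unknown matrix $\Theta^*$ of rank $r$. In their application, the action $a$ concatenates the attributes and prices chosen for $K$ slots. Their theorem replaces this action set by a Euclidean ball and gives cumulative regret $\tilde O(T^{5/6})$ for Gaussian contexts. They leave open a tighter analysis and a matching lower bound.

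We analyze the slot structure itself, allowing any compact menu of options for a slot. Our approach is to measure the information that greedy play generates. We expand total revenue in Hermite polynomials of the context. At low degrees the slots are confounded, but above a degree of order $\log K$ they are almost orthogonal. A greedy decision is unchanged when its score vector is rescaled, and this forces a polynomial share of its energy into those high degrees. A change of parameters escapes this argument only if it generates a symmetry of the menu.

### 1.2. Main Contributions

1. **An information inequality for greedy play.** Outside the directions generated by symmetries of the menu, the information in total revenue is at least an inverse power of $\log K$ per round (Proposition 2). No smoothness, curvature or gap condition is imposed on the menu.

2. **The minimax regret for every menu.** Let $q$ be the dimension of the menu's symmetry group and $\sigma$ the noise level. In the regime of Corollary 1, the minimax regret is
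$$\sigma^2r(d_a+d_x)+\sigma K\sqrt{qT}$$
up to logarithmic factors. For joint assortment-pricing we have $q=0$, and the dependence on the horizon is exactly $\log T$ (Theorems 1 and 2).

3. **A simple adaptive algorithm.** The upper bound is attained by least squares, singular value thresholding and slot-by-slot maximization. The algorithm knows neither $r$ nor $T$.

4. **The value of latent factors.** For pure assortment decisions, the coefficient of $\log T$ is at least of order $\sigma^2rK^{r/(r-1)}$ near every instance of rank $r\ge2$. When $d_x\le K$, evenly spread products attain this up to a factor $\sqrt{\log K}$ (Theorem 3). The cost is quadratic in $K$ with two factors and nearly linear with $\log K$ factors.

### 1.3. Related Literature

**Dynamic assortment and pricing.** Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) prove $\sqrt T$ lower bounds for parametric pricing. Our lower bounds follow the latter in using the van Trees inequality. Ban and Keskin (2021) add covariates, and Chai et al. (2024) show that the $\sqrt T$ term for a single product is free of the context dimension. Lee et al. (2024) obtain regret $\tilde O((d_1+d_2)r\sqrt T)$ in a low-rank logit model with observed choices. Qin and Zhang (2026) give $\sqrt T$ rates for contextual combinatorial decisions with itemized feedback.

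**Low-rank bandits.** Jun et al. (2019), Lu et al. (2021), Kang et al. (2022) and Jang et al. (2024) prove $\sqrt T$ bounds for low-rank rewards. The best general guarantee that we know for our setting comes from Zhu et al. (2022), combined with exponential weights over a net of rank-$r$ matrices. For bounded rewards it is $\tilde O(\sqrt{d_ar(d_a+d_x)T})$. These results do not assume our conditions on the slots. Our estimator follows the thresholding approach of Koltchinskii et al. (2011) and Jang et al. (2024).

**Learning without exploration.** Context diversity can make greedy policies succeed with finitely many arms (Kannan et al. 2018, Bastani et al. 2021, Kim and Oh 2024, Singhvi et al. 2026). Slivkins et al. (2025) characterize their success for finite reward classes. More generally, logarithmic regret is possible when the optimal policy is persistently exciting (Hao et al. 2020, Wang et al. 2025), and uninformative optimal policies can force $\sqrt T$ regret (Ziemann and Sandberg 2025). We determine which case occurs for an arbitrary menu, and bound the excitation when there are exponentially or infinitely many actions.

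**Hermite expansions.** Discarding low Hermite degrees and applying diagonal dominance is a known way to bound the eigenvalues of neural tangent kernels (Oymak and Soltanolkotabi 2020, Nguyen et al. 2021). Lemma 3 adapts this idea. Those works treat a given scalar activation. Here the nonlinearity is the maximizer over an arbitrary compact set, and Lemmas 1 and 2 replace explicit Hermite coefficients.

### 1.4. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The angle between two subspaces is the smallest angle between nonzero vectors, one from each. Its cosine is $\|PP'\|_{\rm op}$, where $P,P'$ are the orthogonal projections onto them. Positive constants $c,C$ may change from line to line. They depend only on the menu and on the parameter $\kappa$ defined below.

### 1.5. Outline

Section 2 sets up the model, and Section 3 gives the algorithm. Section 4 states the results and the main steps of the analysis. Section 5 concludes. Complete proofs are in the supplementary material.

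## 2. Problem Motivation and Formulation

### 2.1. Two Menus

Suppose that each slot holds one product, which is either shown or withheld. A clairvoyant firm earns $\sum_k\max\{\theta_k^\top x,0\}$. Each product leaves a kink in this function, so the revenue of the optimal policy reveals the policy.

Suppose instead that each slot chooses a point of a disc. The clairvoyant now earns $\sum_k\|\Theta_kx\|$. Rotating a block $\Theta_k$ changes the optimal action and leaves this revenue unchanged. The rotation can be learned only from suboptimal decisions. We show that every menu behaves like one of these two.

### 2.2. Formalizing the Model

The *menu* is a compact set $\mathcal M\subset\mathbb R^m$ whose convex hull $\mathcal K$ has nonempty interior. An action is $a=(a_1,\dots,a_K)\in\mathcal M^K$, so $d_a=mK$. The leading example uses the slot features of Cai et al. (2023):
$$\mathcal M=\{0\}\cup\{(f,f^2,p,p^2): f\text{ in a finite catalog},\ \underline p_f\le p\le\overline p_f\},\tag{1}$$
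viewed in its linear span. Here $f$ is an attribute vector, $p$ is a price, and $0$ is the empty slot. We omit the constant coordinate of their action vector.

In round $t$ the firm sees a context $x_t\sim N(\bar x_t,I_{d_x})$, chooses $a_t$, and observes
$$y_t=a_t^\top\Theta^*x_t+\varepsilon_t=\sum_{k=1}^Ka_{t,k}^\top\Theta_k^*x_t+\varepsilon_t,\qquad\varepsilon_t\sim N(0,\sigma^2).$$
All contexts and errors are independent. The means $\bar x_t$ form an unknown deterministic sequence with $\|\bar x_t\|\le\kappa$. The context distribution of Cai et al. is the case $\bar x_t=0$.

For $\kappa\ge1$ and $\phi\in(0,\pi/2]$, let $\mathcal F=\mathcal F(r,\kappa,\phi)$ consist of the matrices $\Theta$ such that:

- $\Theta$ has rank at most $r$;
- the $m$ singular values of each block $\Theta_k\in\mathbb R^{m\times d_x}$ lie in $[1,\kappa]$;
- the row spaces of any two blocks are at angle at least $\phi$.

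The second condition fixes the unit of revenue and says that every feature of a slot responds to the context. The third says that different slots respond to different combinations of the latent factors. If $r\ge2m$, almost every rank-$r$ matrix satisfies these conditions for some $\kappa,\phi$ after rescaling. If $r\ge C\log(2K)$, independent uniformly random row spaces in an $r$-dimensional space allow $\phi=\pi/3$ with high probability.

### 2.3. Firm's Objective and Regret

Let $h(y)=\max_{a\in\mathcal M}a^\top y$. Let $\psi(y)$ be a measurable maximizer with $\psi(ty)=\psi(y)$ for $t>0$. It equals $\nabla h(y)$ almost everywhere. The cumulative regret of a policy $\pi$ is
$$R_T^\pi(\Theta^*)=\sum_{t=1}^T\sum_{k=1}^K\mathbb E\big[h(\Theta_k^*x_t)-a_{t,k}^\top\Theta_k^*x_t\big].$$
On $\mathcal F$, each summand lies in $[0,C]$. Revenue per round is of order $K$, so the usual bandit normalization, with mean rewards and noise of the same order, corresponds to $\sigma\asymp K$.

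### 2.4. Symmetries of the Menu and Their Implications

A *symmetry* is an affine map of $\mathcal K$ onto itself. After a linear change of features, we assume that the uniform distribution on $\mathcal K$ has covariance proportional to $I_m$. Every symmetry then fixes the centroid $\bar a$ and has orthogonal linear part. The symmetries form the compact Lie group
$$G=\{O\in O(m):O(\mathcal K-\bar a)=\mathcal K-\bar a\}.$$
Let $\mathfrak g=\{M:e^{tM}\in G\text{ for all }t\}$ be its Lie algebra, a space of skew-symmetric matrices. Put $q=\dim\mathfrak g$, so that $q=0$ exactly when $G$ is finite.

**Proposition 1.** *If $\mathcal M$ contains no simple closed curve, then $q=0$. This holds for every finite menu and every menu of the form (1).*

*Proof.* If $q\ge1$, then $G$ contains a circle subgroup. The extreme points of $\mathcal K$ affinely span $\mathbb R^m$, so this subgroup moves one of them. Its orbit is a simple closed curve of extreme points, and extreme points belong to $\mathcal M$. The set (1) is a finite disjoint union of arcs and points, which contains no such curve. ∎

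### 2.5. Relation to Other Models

Pricing with linear demand uses the features $(p,p^2)$. The full parabola has the continuous symmetry $(p,p^2)\mapsto(tp,t^2p^2)$, which the ends of a price range destroy. The known $\sqrt T$ lower bounds concern instances with interior optimal prices, where the ends play no role. In our model the score $\Theta_k^*x_t$ has full support, so the whole shape of $\mathcal K$ matters.

Cai et al. also allow one action to be applied to $L$ targets. For centered contexts, summing the rewards and dividing by $\sqrt L$ gives our model. Our upper bounds then hold with an extra factor $\sqrt L$.

## 3. Algorithm

Algorithm 1 takes $\mathcal M,\sigma,\kappa,\phi$ as input. It starts from $\widehat\Theta=0$ and runs in epochs of lengths $n=2,4,8,\dots$. Each epoch has two steps.

### 3.1. Step 1: Policy Learning

Flag every slot for which $\widehat\Theta_k$ has a singular value outside $[1/2,2\kappa]$. Join two remaining slots by an edge if their estimated row spaces are at angle less than $\phi/2$. Take a maximal matching of this graph, and flag all matched slots. No edge remains between unflagged slots.

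In each round, an unflagged slot plays $\psi(\widehat\Theta_kx_t)$. A flagged slot plays $\psi(g_{t,k})$ for a fresh $g_{t,k}\sim N(0,I_m)$. With probability $\epsilon_n$, independently in each round, all slots act as if flagged. We set $\epsilon_n=0$ if $q=0$, and otherwise
$$\epsilon_n=\min\Big\{\frac12,\ \frac\sigma{\sqrt n}+\frac{C_1Kd_x\log^2(Kd_xn)}n\Big\},$$
where $C_1$ is a sufficiently large constant.

### 3.2. Step 2: Low-rank Representation Learning

Using only this epoch's data, form $X_t=\operatorname{vec}(a_tx_t^\top)$ and $\widehat\Sigma=n^{-1}\sum_tX_tX_t^\top$. If $\widehat\Sigma$ is singular, set $\widehat\Theta=0$. Otherwise let $\widetilde\Theta$ be the least-squares estimate, and let $\hat\lambda$ be the $(qK+1)$-th smallest eigenvalue of $\widehat\Sigma$. Set
$$\widehat\Theta=\arg\min_\Theta\Big\{\tfrac12\|\Theta-\widetilde\Theta\|_F^2+\tau\|\Theta\|_{\rm nuc}\Big\},\qquad\tau=\frac{\sigma(\sqrt{d_a}+\sqrt{d_x})}{\sqrt{n\hat\lambda}}.\tag{2}$$
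This soft-thresholds the singular values of $\widetilde\Theta$ at level $\tau$.

**Remark 1 (Computation and adaptivity).** The algorithm needs only matrix computations and linear optimization over $\mathcal M$. It uses neither the rank nor the horizon.

## 4. Regret Analysis

### 4.1. Upper and Lower Bounds

Define
$$D=\big\lceil C_0\phi^{-2}\log(4K/\phi)\big\rceil,\qquad\Lambda=\phi^{-2}D^{1+m/2},$$
where $C_0$ is a large universal constant. For fixed $\phi$, the factor $\Lambda$ is a power of $\log K$.

**Theorem 1 (Upper bound).** *For every $\Theta^*\in\mathcal F$ and $T\ge2$, Algorithm 1 satisfies the following.*

*(a) If $q=0$, then*
$$R_T\le C\Lambda\big\{\sigma^2r(d_a+d_x)\log T+K^2d_x\log^2(Kd_xD)\big\}.$$

*(b) If $q\ge1$, then*
$$R_T\le C\big\{\phi^{-2}\sigma K\sqrt T+\Lambda\sigma^2r(d_a+d_x)\log T+K^2d_x\log^3(Kd_xT)\big\}.$$

**Theorem 2 (Lower bound).** *Let $\bar x_t=0$, $\kappa\ge2$, $\phi\le\pi/3$, and $C\log(2K)\le r\le\min\{K/2,d_x\}$. Let $\pi$ be any policy, possibly depending on $T$.*

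*(a) For every menu,*
$$\sup_{\Theta\in\mathcal F}R_T^\pi(\Theta)\ge c\,\sigma^2r(d_a+d_x)\log\Big(1+\frac T{\sigma^2d_x}\Big).$$

*(b) If $q\ge1$, $\sigma\ge1$ and $T\ge C\sigma^2$, then*
$$\sup_{\Theta\in\mathcal F}R_T^\pi(\Theta)\ge c\,\sigma K\sqrt T/(\log T)^{1/4}.$$

Since $K^2d_x\le\sigma^2d_x$ when $\sigma\ge K$, the two theorems combine as follows.

**Corollary 1 (Minimax regret).** *Under the standing conditions of Theorem 2, fix $\phi$ and let $\sigma\ge K$ and $T\ge C\sigma^2d_x$. Up to constants and powers of $\log(Kd_xT)$,*
$$\inf_\pi\sup_{\Theta\in\mathcal F}R_T^\pi(\Theta)\asymp\sigma^2r(d_a+d_x)+\sigma K\sqrt{qT}.$$

**Remark 2 (Dependence on $T$ and the dimensions).** When $q=0$, the coefficient of $\log T$ is $\sigma^2$ times the number of free parameters, up to constants and $\Lambda$. This is sharp at every noise level. When $q\ge1$, the leading term involves neither $r$ nor $d_x$. For comparison, the general bound in Section 1.3 is $\tilde O(\sigma\sqrt{Kr(K+d_x)T})$ when $\sigma\asymp K$.

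**Remark 3 (Exploration and interpretability).** When $q=0$, the proof shows that the probability of flagging any slot in an epoch of length $n$ is $O(1/n)$. By the Borel–Cantelli lemma, the algorithm is purely greedy from some time on, almost surely. It still estimates $\Theta^*$, and hence its latent subspaces, at rate $T^{-1/2}$.

With few latent factors, the slots cannot be far apart. The next result gives the cost for pure assortment decisions. It also shows that dependence on the separation is necessary.

**Theorem 3 (Dependence on the rank).** *Let $\mathcal M=\{0,1\}$ and $\bar x_t=0$, and let $\Theta^*\in\mathcal F$ have rank exactly $r\ge2$. Let $u_k$ be its normalized rows, and put $\delta_k=\min_{j\ne k}\|u_j-u_k\|$. Let $R_T^{\rm loc}$ be the minimax regret over the rank-$r$ matrices in a sufficiently small fixed ball around $\Theta^*$. Then*
$$c\sigma^2r\sum_{k=1}^K\frac1{\delta_k}\le\liminf_{T\to\infty}\frac{R_T^{\rm loc}}{\log T}\le\limsup_{T\to\infty}\frac{R_T^{\rm loc}}{\log T}\le C\sigma^2r(K+d_x)\frac{\sqrt{\log(4K/\phi)}}\phi.$$
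*Every such instance has $\sum_k\delta_k^{-1}\ge K^{r/(r-1)}/64$. If $r\le d_x\le K$, there are instances with $\phi=K^{-1/(r-1)}$. For these, both bounds equal $\sigma^2rK^{r/(r-1)}$ up to a factor $C\sqrt{\log K}$.*

### 4.2. Proof Sketch

The upper bounds rest on the following inequality.

**Proposition 2 (Information under greedy play).** *Let $X\sim N(\bar X,I_p)$ with $\|\bar X\|\le\kappa$. Let $A_1,\dots,A_K\in\mathbb R^{m\times p}$ each have $m$ singular values in $[1/2,2\kappa]$, with row spaces at pairwise angles at least $\phi/2$. Given $\Delta_k\in\mathbb R^{m\times p}$, write $\Delta_k=M_kA_k+N_k$ with $N_kA_k^\top=0$. Then*
$$\mathbb E\Big(\sum_{k=1}^K\psi(A_kX)^\top\Delta_kX\Big)^2\ge c\sum_{k=1}^K\Big\{D^{-1-m/2}\operatorname{dist}_F(M_k,\mathfrak g)^2+D^{-m/2}\|N_k\|_F^2\Big\}.$$

For a square-integrable function $F$ of a standard Gaussian vector, let $F_\ell$ be its Hermite component of degree $\ell$. Put $F_{\ge D}=\sum_{\ell\ge D}F_\ell$. The Gaussian $L^2$ norm $\|F_{\ge D}\|_2$ is the distance from $F$ to the polynomials of degree less than $D$. Proposition 2 follows from three lemmas.

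The first identifies the changes of one slot that have no nonlinear effect on greedy revenue.

**Lemma 1.** *(a) The function $F^M(y)=\psi(y)^\top My$ is almost everywhere affine if and only if $M\in\mathfrak g$.*

*(b) For $g\sim N(0,I_m)$ and $v\ne0$, we have $\mathbb E[(v^\top\psi(g))(v^\top g)]>0$. In particular, $\operatorname{Cov}\psi(g)\succ0$.*

The second shows that a nonlinear effect remains visible at high degrees.

**Lemma 2.** *Let $F:\mathbb R^m\to\mathbb R$ be measurable and bounded on the unit sphere. Suppose that $F(ty)=t^\beta F(y)$ for $t>0$, where $\beta\in\{0,1\}$. Then for every integer $D\ge2$,*
$$\|F_{\ge D}\|_2^2\ge c_mD^{-\beta-m/2}\|F_{\ge\beta+1}\|_2^2.$$

The third shows that different slots cannot cancel at these degrees.

**Lemma 3.** *Let $E_1,\dots,E_K\subset\mathbb R^p$ be subspaces at pairwise angles at least $\phi/2$. Let $f^k$ be a square-integrable function of $Z\sim N(0,I_p)$ that is affine in the $E_k^\perp$-component of $Z$ when the $E_k$-component is fixed. Then*
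$$\Big\|\sum_kf^k\Big\|_2^2\ge\frac12\sum_k\|f^k_{\ge D}\|_2^2.$$

The screening in Step 1 makes Proposition 2 applicable in every epoch, however poor the estimate. Thresholding turns the information bound into a low-rank error bound, and the loss of greedy play is quadratic in the error. For Theorem 2(b), we rotate each block by a symmetry and bound the information about the rotations in terms of the regret.

## 5. Conclusions and Future Directions

In the slot model with distinct slots, continuous symmetry of the menu is the only obstruction to logarithmic regret. Assortment-pricing menus have no such symmetry. With order $\log K$ latent factors, total revenue under greedy play suffices to learn all $K$ slots at nearly the parametric cost.

Several questions remain. Our constants depend on the menu and on $\kappa$, and they can grow rapidly with $m$ and $\kappa$. The powers of $\log K$ may not be sharp. The burn-in term in Theorem 1 contains a product of the dimensions, and we do not claim that it is optimal when the noise is small. Constraints that couple the slots, such as a ban on repeated products, are not covered, nor are contexts without a Gaussian component. We have not tested the algorithm on sales data.

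# Supplementary Material

## EC.1. Proof of Proposition 2

### EC.1.1. Proof of Lemma 1

(a) Let $h_0(y)=h(y)-\bar a^\top y$, the support function of $\mathcal K-\bar a$. If $M\in\mathfrak g$, then $h_0(e^{tM}y)=h_0(y)$. Differentiating at $t=0$ gives $F^M(y)=\bar a^\top My$ almost everywhere.

Conversely, suppose that $F^M$ is almost everywhere affine. By homogeneity, $\nabla h(y)^\top My=b^\top y$ almost everywhere, for some $b$. By Fubini's theorem, for almost every $y$ this identity holds at $e^{tM}y$ for almost every $t$. Since $h$ is Lipschitz, integration gives
$$h(e^{tM}y)=h(y)+b_t^\top y,\qquad b_t=\int_0^te^{sM^\top}b\,ds.$$
By continuity this holds for every $y$. It says that $e^{tM^\top}\mathcal K=\mathcal K+b_t$. Thus $e^{tM^\top}$ is the linear part of a symmetry for every $t$. Hence $M^\top\in\mathfrak g$, and $M=-M^\top\in\mathfrak g$.

(b) Take $\|v\|=1$ and write $g=g'+tv$, where $t\sim N(0,1)$ is independent of $g'\perp v$. The quantity $v^\top\psi(g'+tv)$ is a subgradient of the convex function $t\mapsto h(g'+tv)$. It is therefore nondecreasing in $t$, with limits $-h(-v)$ and $h(v)$. These limits differ because $\mathcal K$ has interior. A nonconstant nondecreasing function of $t$ has positive covariance with $t$. ∎

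### EC.1.2. Proof of Lemma 2

In Gaussian $L^2$, the adjoint of $\partial_i$ is $\partial_i^*=y_i-\partial_i$. Put $\mathsf L=\sum_i\partial_i^2$ and $\mathsf N=\sum_i\partial_i^*\partial_i$. On the space $\mathcal H_\ell$ spanned by Hermite polynomials of degree $\ell$, the operator $\mathsf N$ is multiplication by $\ell$, and $\mathsf L^*$ maps into $\mathcal H_{\ell+2}$. The relations $\partial_i\partial_j^*-\partial_j^*\partial_i=\mathbf 1\{i=j\}$ give
$$y\cdot\nabla=\mathsf L+\mathsf N,\qquad\|y\|^2=\mathsf L+\mathsf L^*+2\mathsf N+m,\qquad\mathsf L\mathsf L^*-\mathsf L^*\mathsf L=4\mathsf N+2m.$$

We first claim that
$$\|\mathsf L^*P\|_2^2\le(\ell+2)(\ell+m)\|P\|_2^2\qquad\text{for }P\in\mathcal H_\ell.\tag{EC.1}$$
The third relation gives $\|\mathsf L^*P\|_2^2=\|\mathsf LP\|_2^2+(4\ell+2m)\|P\|_2^2$. For $\ell\le1$ we have $\mathsf LP=0$, and the claim follows. For $\ell\ge2$, duality and the claim for $\ell-2$ give $\|\mathsf LP\|_2^2\le\ell(\ell+m-2)\|P\|_2^2$. Adding $(4\ell+2m)\|P\|_2^2$ completes the induction.

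Let $\varphi$ be the standard Gaussian density. Homogeneity gives
$$\int F(y)P(ty)\varphi(ty)\,dy=t^{-m-\beta}\langle F,P\rangle.$$
Differentiating at $t=1$ yields $\langle F,y\cdot\nabla P-\|y\|^2P\rangle=-(m+\beta)\langle F,P\rangle$. For $P\in\mathcal H_\ell$, this reads
$$\langle F,\mathsf L^*P\rangle=(\beta-\ell)\langle F,P\rangle.$$
Take $P=F_\ell$. The Cauchy–Schwarz inequality and (EC.1) give
$$\|F_{\ell+2}\|_2^2\ge\frac{(\ell-\beta)^2}{(\ell+2)(\ell+m)}\|F_\ell\|_2^2.$$

Put $\alpha=\beta+1+m/2$. For $\ell>\beta$, the fraction equals $(\ell/(\ell+2))^\alpha\exp(O_m(\ell^{-2}))$. Iterating,
$$\|F_j\|_2^2\ge c_m(\ell/j)^\alpha\|F_\ell\|_2^2\qquad\text{for }j\ge\ell>\beta,\quad j\equiv\ell\pmod 2.$$
For $\beta<\ell<D$, sum this over the at least $D$ admissible values of $j$ in $[D,3D]$. We obtain $\|F_\ell\|_2^2\le C_m\ell^{-\alpha}D^{\alpha-1}\|F_{\ge D}\|_2^2$. Since $\alpha\ge3/2$, summing over $\ell$ proves the lemma. ∎

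### EC.1.3. Proof of Lemma 3

The space $\mathcal H_\ell$ on $\mathbb R^p$ is canonically isometric to the symmetric tensors in $(\mathbb R^p)^{\otimes\ell}$ (Janson 1997, Chapter 4). In any orthonormal basis $(e_i)$, the Hermite polynomial with multi-index $\nu$ corresponds to a multiple of the symmetrization of $\bigotimes_ie_i^{\otimes\nu_i}$. Let $T_k$ be the tensor of $f^k_\ell$, and let $P_k$ be the projection onto $E_k$.

In a basis adapted to $E_k$, the expansion of $f^k$ has total degree at most one in the coordinates of $E_k^\perp$. Hence $T_k=\Pi_kT_k$, where $\Pi_k$ is the orthogonal projection
$$\Pi_k=P_k^{\otimes\ell}+\sum_{i=1}^\ell P_k^{\otimes(i-1)}\otimes(I-P_k)\otimes P_k^{\otimes(\ell-i)}.$$
For $j\ne k$, the product $\Pi_j\Pi_k$ is a sum of $(\ell+1)^2$ tensor products of contractions. Each has at least $\ell-2$ factors equal to $P_jP_k$. Since $\cos(\phi/2)\le e^{-\phi^2/8}$,
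$$\|\Pi_j\Pi_k\|_{\rm op}\le(\ell+1)^2e^{-(\ell-2)\phi^2/8}\le\frac1{2K}\qquad\text{for }\ell\ge D,$$
provided $C_0$ is large enough. Therefore
$$\Big\|\sum_kT_k\Big\|^2\ge\sum_k\|T_k\|^2-\frac1{2K}\Big(\sum_k\|T_k\|\Big)^2\ge\frac12\sum_k\|T_k\|^2.$$
Sum over $\ell\ge D$ and discard the lower degrees. ∎

### EC.1.4. Completing the Proof

Put $Z=X-\bar X$, and let $E_k$ be the row space of $A_k$. Lemma 3 applies to $f^k=\psi(A_kX)^\top\Delta_kX$. It remains to bound $\|f^k_{\ge D}\|_2^2$ for one slot, and we drop the index $k$.

Let $Y=AX$ and $v=N\bar X$, and let $(e_i)$ be an orthonormal basis of $E^\perp$. Then
$$f=F^M(Y)+v^\top\psi(Y)+\sum_i(Ne_i)^\top\psi(Y)\,(e_i^\top Z).$$
The variables $e_i^\top Z$ are standard Gaussian and independent of $Y$. Write $\mathsf d(F)$ for the $L^2$ distance from $F(Y)$ to the polynomials in $Y$ of degree less than $D$. By orthogonality,
$$\|f_{\ge D}\|_2^2\ge\mathsf d(F^M+v^\top\psi)^2+\sum_i\mathsf d\big((Ne_i)^\top\psi\big)^2.\tag{EC.2}$$

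The mean of $Y$ has norm at most $2\kappa^2$, and its covariance lies between $I/4$ and $4\kappa^2I$. Its density is thus at least $ce^{-4\|y\|^2}$. This dominates a constant multiple of the density of $N(0,t^2I)$ for $t\in\{1/4,1/8\}$. Dilation preserves polynomial degree, so homogeneity gives, for both values of $t$,
$$\mathsf d(F^M+v^\top\psi)\ge c\,\|(tF^M+v^\top\psi)_{\ge D}\|_2.$$
The two functions on the right differ by $F^M_{\ge D}/8$. Hence $\mathsf d(F^M+v^\top\psi)\ge c\|F^M_{\ge D}\|_2$. The same density comparison gives $\mathsf d(w^\top\psi)\ge c\|(w^\top\psi)_{\ge D}\|_2$ for every $w$.

By Lemma 2, the right side of (EC.2) is at least
$$cD^{-1-m/2}\|F^M_{\ge2}\|_2^2+cD^{-m/2}\sum_i\operatorname{Var}\big((Ne_i)^\top\psi(g)\big).$$
By Lemma 1(a), the quadratic form $M\mapsto\|F^M_{\ge2}\|_2^2$ has kernel $\mathfrak g$, so it is at least $c\operatorname{dist}_F(M,\mathfrak g)^2$. By Lemma 1(b), the sum of variances is at least $c\|N\|_F^2$. ∎

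## EC.2. Proof of Theorem 1

### EC.2.1. The Loss in One Round

**Lemma EC.1.** *Given the estimate $\widehat\Theta$ used in an epoch of length $n$, the expected regret of each round is at most $C\phi^{-2}\|\widehat\Theta-\Theta^*\|_F^2+CK\epsilon_n$.*

*Proof.* Let $w(B)=\mathbb Eh(Bx_t)$. Then $w(B)=\omega(B\bar x_t,BB^\top)$, where $\omega(b,S)=\int h\,dN(b,S)$ is smooth for $S\succ0$. On matrices with singular values in $[1/2,2\kappa]$, the Hessian of $w$ is therefore bounded by $C$, independently of $d_x$. For such matrices, $\nabla w(B)=\mathbb E[\psi(Bx_t)x_t^\top]$ and $\langle\nabla w(B),B\rangle=w(B)$.

Put $e_k=\|\widehat\Theta_k-\Theta_k^*\|_F$. The loss of a greedy slot is
$$w(\Theta_k^*)-w(\widehat\Theta_k)-\langle\nabla w(\widehat\Theta_k),\Theta_k^*-\widehat\Theta_k\rangle.$$
If $e_k\le1/2$, this is at most $Ce_k^2$ by Taylor's theorem. Otherwise the same bound holds because the loss is at most $C$.

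Call a slot *accurate* if $e_k\le\phi/8$. An accurate slot passes the singular value test. Moreover, each vector $\widehat\Theta_k^\top v$ is within angle $\arcsin(\phi/8)\le\phi/4$ of $\Theta_k^{*\top}v$. Two accurate slots are thus never joined by an edge. The number of flagged slots is at most twice the number of inaccurate ones, hence at most $128\phi^{-2}\sum_ke_k^2$. Each flagged slot loses at most $C$, and a fully random round loses at most $CK$. ∎

### EC.2.2. Bounding the Estimation Error

Fix an epoch of length $n$ and condition on the past. The vectors $X_t$ are independent of each other and of the epoch's errors.

**Lemma EC.2.** *Suppose that $\mathbb EX_tX_t^\top\succeq\Gamma\succeq\gamma I$ throughout the epoch, and that*
$$n\gamma\ge C_2Kd_x\log^2(Kd_xn).\tag{EC.3}$$
*Then $\widehat\Sigma\succeq\Gamma/4$ with probability at least $1-n^{-2}$.*

*Proof.* We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). If independent $p\times p$ matrices satisfy $0\preceq W_t\preceq bI$ and $\sum_t\mathbb EW_t\succeq\mu I$, then $\sum_tW_t\succeq\mu I/2$ with probability at least $1-pe^{-\mu/(8b)}$.

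We have $\|X_t\|^2\le CK\|x_t\|^2$. Let $\mathcal E_t$ be the event $\|x_t\|^2\le C'd_x\log(Kd_xn)$. For $C'$ large, Gaussian tails give $\mathbb E[\|X_t\|^2\mathbf 1_{\mathcal E_t^c}]\le1/n\le\gamma/2$. Apply the bound to $W_t=\Gamma^{-1/2}X_tX_t^\top\Gamma^{-1/2}\mathbf 1_{\mathcal E_t}$, with $\mu=n/2$, $p=d_ad_x$ and $b=CKd_x\log(Kd_xn)/\gamma$. ∎

**Lemma EC.3.** *Conditionally on any design with $\widehat\Sigma\succ0$, the estimate (2) satisfies*
$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le\frac{C\sigma^2}n\Big\{\frac{r(d_a+d_x)}{\hat\lambda}+\frac{qK}{\lambda_{\min}(\widehat\Sigma)}\Big\}.$$

*Proof.* The error $\widetilde\Theta-\Theta^*$ is centered Gaussian with covariance $\sigma^2(n\widehat\Sigma)^{-1}$. Write it as $E_1+E_2$, where $E_2$ is its projection onto the $qK$ lowest eigenvectors of $\widehat\Sigma$. Then $\mathbb E\|E_2\|_F^2\le\sigma^2qK/(n\lambda_{\min}(\widehat\Sigma))$.

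The covariance of $E_1$ is at most $s^2I$, where $s^2=\sigma^2/(n\hat\lambda)$. Adding an independent Gaussian matrix makes its entries independent $N(0,s^2)$. Jensen's inequality and the standard bound for such matrices give $\mathbb E\|E_1\|_{\rm op}\le\tau$. Gaussian concentration gives $\mathbb E(\|E_1\|_{\rm op}-\tau)_+^2\le2s^2$. Clipping singular values, we can write $E_1=E'+E''$ with $\|E'\|_{\rm op}\le\tau$ and $\mathbb E\|E''\|_F^2\le2d_xs^2$.

Soft-thresholding $\Theta^*+E'$ gives a matrix of rank at most $r$, within $2\tau$ of $\Theta^*$ in operator norm. Soft-thresholding is a proximal map, so it is nonexpansive in Frobenius norm. Hence
$$\|\widehat\Theta-\Theta^*\|_F\le\sqrt{8r}\,\tau+\|E''\|_F+\|E_2\|_F.$$
Square and take expectations. ∎

### EC.2.3. Bounding the Expected Regret

Apply Proposition 2 to $X=(x_t,g_{t,1},\dots,g_{t,K})$. Take $A_kX=\widehat\Theta_kx_t$ for unflagged slots and $A_kX=g_{t,k}$ for flagged slots. Let each $\Delta_k$ act on $x_t$ only, so that $M_k=0$ for flagged slots.

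Let $\mathcal N$ be the space of matrices with $\Delta_k\in\mathfrak g\widehat\Theta_k$ for unflagged $k$ and $\Delta_k=0$ for flagged $k$. Its dimension is at most $qK$. Proposition 2 gives
$$\mathbb E(a_t^\top\Delta x_t)^2\ge cD^{-1-m/2}\operatorname{dist}_F(\Delta,\mathcal N)^2$$
in an ordinary round. In a fully random round, Lemma 1(b) gives the lower bound $c_0\|\Delta\|_F^2$. Therefore
$$\mathbb EX_tX_t^\top\succeq\Gamma:=\lambda P_{\mathcal N^\perp}+c_0\epsilon_nI,\qquad\lambda=cD^{-1-m/2}.$$
On the event $\widehat\Sigma\succeq\Gamma/4$, we have $\hat\lambda\ge\lambda/4$ and $\lambda_{\min}(\widehat\Sigma)\ge c_0\epsilon_n/4$.

(a) If $q=0$, take $\gamma=\lambda$. Condition (EC.3) holds for all $n\ge n_0:=C\lambda^{-1}Kd_x\log^2(Kd_xD)$. For such $n$, the three lemmas bound the regret of the next epoch by
$$C\Lambda\sigma^2r(d_a+d_x)+CK/n.$$
The last term accounts for the failure event in Lemma EC.2. The earlier epochs cost at most $CKn_0$ in total. Summing over $O(\log T)$ epochs proves (a).

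(b) If $q\ge1$, take $\gamma=c_0\epsilon_n$ and $C_1=C_2/c_0$. When $\epsilon_n<1/2$, condition (EC.3) holds and $\epsilon_n\ge\sigma/\sqrt n$. The next epoch then costs at most
$$C\Lambda\sigma^2r(d_a+d_x)+C\phi^{-2}\sigma K\sqrt n+CKn\epsilon_{2n}+CK/n.$$
When $\epsilon_n=1/2$, it costs at most $CKn\epsilon_n$. Finally, $n\epsilon_n\le\sigma\sqrt n+C_1Kd_x\log^2(Kd_xn)$. Summing over epochs proves (b). ∎

## EC.3. Proof of Theorem 2

### EC.3.1. Preliminaries

Now $\bar x_t=0$, and we write $w(B)=\omega(BB^\top)$. By the chain rule and Lemma 1(b),
$$Q:=2\nabla\omega(I)=\mathbb E[\psi(g)g^\top]\succ0.$$

Put a prior on $\Theta$, and let $\bar\Theta$ be the posterior mean before round $t$. The new context is independent of $\Theta$ and the history, and the reward is linear in $\Theta$. The Bayes regret of round $t$ is therefore at least
$$\sum_k\mathbb E\big[w(\Theta_k)-w(\bar\Theta_k)\big].\tag{EC.4}$$

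Our priors have the form $\Theta=\Theta(\eta)$ for a smooth map, where the coordinates of $\eta$ are independent with density $\rho^{-1}\cos^2(\pi u/(2\rho))$ on $[-\rho,\rho]$. For any smooth $\chi$, direction $v$, and estimator $\hat\chi$ based on the history before round $t$, the van Trees inequality (Gill and Levit 1995) states that
$$\mathbb E(\hat\chi-\chi(\eta))^2\ge\frac{(\mathbb E\,\partial_v\chi)^2}{\sigma^{-2}\sum_{s<t}\mathbb E\big(a_s^\top\partial_v\Theta(\eta)x_s\big)^2+\pi^2\|v\|^2/\rho^2}.\tag{EC.5}$$
The first term of the denominator is the Fisher information. It has this form because the policy does not depend on $\eta$ and the score is a martingale.

Let $r_0=\lfloor r/2\rfloor$. Choose $B_1,\dots,B_K\in\mathbb R^{m\times d_x}$, supported on the first $r_0$ columns, with
$$B_kB_k^\top=I,\qquad\|B_jB_k^\top\|_{\rm op}\le1/4\quad(j\ne k).$$
Independent uniform frames have this property with positive probability. Indeed, each entry of $B_jB_k^\top$ exceeds $1/(4m)$ in absolute value with probability at most $2e^{-r_0/(32m^2)}$, and $r\ge C\log(2K)$.

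### EC.3.2. Part (a)

Take $(K',d')$ to be either $(K,r_0)$ or $(\lfloor r_0/m\rfloor,d_x-r_0)$. For one of these choices, $K'd'\ge cr(d_a+d_x)$.

Set $\Theta_k=B_k+Z_k$, with $Z_k=0$ for $k>K'$. For $k\le K'$, the matrix $Z_k$ is supported on the next $d'$ columns, and its entries there are coordinates of $\eta$. Take $\rho=\zeta/\sqrt{md'}$ for a small constant $\zeta\le1/2$, so that $\|Z_k\|_F\le\zeta$.

The rank of $\Theta$ is at most $r_0+\min\{mK',d'\}\le r$. The singular values of each block lie in $[1,2]$. The cosine of the angle between two row spaces is at most $1/4+\zeta^2\le1/2$. Thus $\Theta\in\mathcal F$.

We have $w(B_k+Z)=\omega(I+ZZ^\top)$. On $\|Z\|_F\le\zeta$, its second derivative in direction $\Delta$ is $\operatorname{tr}(\Delta^\top Q\Delta)+O(\zeta^2\|\Delta\|_F^2)$. For small $\zeta$ it is strongly convex, so (EC.4) is at least $c\sum_k\mathbb E\|Z_k-\bar Z_k\|_F^2$.

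For one entry of $Z_k$, the denominator in (EC.5) is at most $C(t-1)/\sigma^2+Cd'$. The Bayes regret is therefore at least
$$cK'd'\sum_{t=1}^T\frac{\sigma^2}{t-1+\sigma^2d'}\ge cK'd'\sigma^2\log\Big(1+\frac T{\sigma^2d_x}\Big).\qquad∎$$

### EC.3.3. Part (b)

Choose $M\in\mathfrak g$ with $\|M\|_{\rm op}=1$. Set $\Theta_k=e^{\eta_kM}B_k$ and $\rho^2=\sigma/\sqrt T$. These matrices lie in $\mathcal F$, and $\rho$ is small because $T\ge C\sigma^2$. Let $R$ be the Bayes regret.

*Regret dominates posterior variance.* Let $V_k$ be the posterior variance of $\eta_k$, and let $\eta_k,\eta_k'$ be independent posterior draws. Taking posterior expectations,
$$\bar\Theta_k\bar\Theta_k^\top=\mathbb E\,e^{(\eta_k-\eta_k')M}=I+V_kM^2+O(\rho V_k).$$
Since $w(\Theta_k)=\omega(I)$ and $\operatorname{tr}(QM^2)=-\operatorname{tr}(M^\top QM)<0$, expression (EC.4) is at least $c\sum_k\mathbb EV_k$.

*Regret controls information.* For $a\in\mathcal M$ and $y\in\mathbb R^m$, put $\operatorname{gap}(a,y)=h(y)-a^\top y$. For every real $u$, symmetry gives $(a-\bar a)^\top e^{uM}y\le h_0(y)$. Since $\|e^{uM}-I-uM\|_{\rm op}\le u^2/2$, we obtain
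$$u(a-\bar a)^\top My\le\operatorname{gap}(a,y)+Cu^2\|y\|.$$
Optimizing over $u$, as in Glaeser's inequality for nonnegative functions, gives
$$\big((a-\bar a)^\top My\big)^2\le C\|y\|\operatorname{gap}(a,y).\tag{EC.6}$$

Put $y_{s,k}=\Theta_kx_s$. The derivative of the mean reward in round $s$ with respect to $\eta_k$ is
$$a_{s,k}^\top My_{s,k}=\bar a^\top MB_kx_s+\xi_{s,k},$$
where by (EC.6),
$$\xi_{s,k}^2\le C\|y_{s,k}\|\operatorname{gap}(a_{s,k},y_{s,k})+C\rho^2\|y_{s,k}\|^2.$$
The vector $y_{s,k}$ is standard Gaussian, and the gap is at most $C\|y_{s,k}\|$. Truncating $\|y_{s,k}\|$ at $b=C\sqrt{\log T}\ge1$ gives
$$\sum_{s\le T}\sum_k\mathbb E\xi_{s,k}^2\le C(bR+K+KT\rho^2)\le C(bR+K\sigma\sqrt T).$$

*Combining the bounds.* The row vectors $\bar a^\top MB_k$ span a space of dimension at most $r_0\le K/2$. Hence there are $K'\ge K/2$ orthonormal vectors $v\in\mathbb R^K$ with $\sum_kv_k\bar a^\top MB_k=0$. Apply (EC.5) with $\chi=v^\top\eta$ for each of them. By Bessel's inequality, the $K'$ denominators sum to at most $C\sigma^{-2}(bR+K\sigma\sqrt T)$. The Cauchy–Schwarz inequality then gives, in every round,
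$$\sum_k\mathbb EV_k\ge\frac{cK^2\sigma^2}{bR+K\sigma\sqrt T}.$$
Summing over rounds gives $R(bR+K\sigma\sqrt T)\ge cK^2\sigma^2T$. Hence $R\ge cK\sigma\sqrt{T/b}$. ∎

## EC.4. Proof of Theorem 3

Write $\theta_k$ for the rows of a matrix $\Theta$ in the ball, and $u_k$ for their normalizations. The numbers $\delta_k$ refer to $\Theta^*$. Here $w(\theta)=\|\theta\|/\sqrt{2\pi}$. For a unit vector $\hat u$, showing product $k$ when $\hat u^\top x>0$ loses
$$\frac{\|\theta_k\|-\hat u^\top\theta_k}{\sqrt{2\pi}}=\frac{\|\theta_k\|}{2\sqrt{2\pi}}\|\hat u-u_k\|^2.\tag{EC.7}$$

### EC.4.1. Lower Bound

Let the columns of $V$ be an orthonormal basis of the row space of $\Theta^*$. Use the prior $\theta_k=\theta_k^*+V\eta_k$, with $\eta_k\in\mathbb R^r$ and a small fixed $\rho$. By (EC.4) and (EC.7), each round costs at least $c\sum_k\mathbb E\|u_k-\hat u_k\|^2$, where $\hat u_k$ is the normalized posterior mean. We may assume that the Bayes regret $R$ is at most $\log^2T$, since otherwise the bound holds for large $T$.

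Fix $k$, and let $j$ be its nearest neighbor at $\Theta^*$. Let $e$ be a unit vector in the range of $V$ that is orthogonal to $\theta_k^*$. Apply (EC.5) to $\chi=e^\top u_k$, in the direction that adds $e$ to $\theta_k$ and subtracts $e$ from $\theta_j$. For small $\rho$, we have $\partial_v\chi\ge1/(4\kappa)$ and $\|u_j-u_k\|\le2\delta_k$ throughout the prior's support. The derivative of the mean reward is $(a_{s,k}-a_{s,j})e^\top x_s$.

If both slots act optimally, this derivative vanishes outside a double wedge of Gaussian measure at most $\delta_k$. Polar coordinates in the plane of $u_j,u_k$ show that the wedge contributes at most $2\delta_k$ to its second moment.

Let $R_s$ be the Bayes regret of round $s$. For any $z>0$, a slot errs with probability at most $Cz+R_s/z$, by separating the event that its score has absolute value at most $z$. The error probability is thus at most $C\sqrt{R_s}$. By the Cauchy–Schwarz inequality, errors contribute at most $CR_s^{1/4}$ to the second moment.

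By Hölder's inequality, the sum in (EC.5) is at most $2\delta_kt+Ct^{3/4}R^{1/4}$. For large $T$ and $\sqrt T\le t\le T$, we obtain
$$\mathbb E\big(e^\top(\hat u_k-u_k)\big)^2\ge\frac{c\sigma^2}{\delta_kt}.$$
Sum over $r-1$ orthonormal choices of $e$, over $k$, and over these $t$.

### EC.4.2. Upper Bound

Run Algorithm 1 with (2) replaced by the best rank-$r$ approximation of $\widetilde\Theta$. In this subsection, $O(\cdot)$ and $o(\cdot)$ may depend on $\Theta^*$, but are uniform over the ball.

Fix an epoch of length $n$. Let $\hat u_k$ be the normalized rows used in it, with $\hat u_k=0$ for flagged slots. Proposition 2 with $m=1$ gives $\mathbb EX_tX_t^\top\succeq\Gamma$ for a block-diagonal $\Gamma$ with
$$\Gamma_k^{-1}\preceq C\big(D^{1/2}I+D^{3/2}\hat u_k\hat u_k^\top\big).$$
For large $n$, Lemma EC.2 applies. Outside an event of probability $n^{-2}$, the error $E=\widetilde\Theta-\Theta$ is conditionally Gaussian with covariance at most $4\sigma^2\Gamma^{-1}/n$. The new estimate satisfies $\|\widehat\Theta-\Theta\|_F\le2\|E\|_F$. No slot is flagged once the estimate is within $\phi/8$ of $\Theta^*$. Applied to the preceding epoch, these facts give $\mathbb E\|\hat u_k-u_k\|^2=o(1)$.

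The best rank-$r$ approximation is smooth near $\Theta$. Its derivative is the orthogonal projection onto the tangent space of the rank-$r$ matrices, which has dimension at most $r(K+d_x)$. This space contains every matrix whose $k$-th row is parallel to $u_k$ for all $k$. Let $\Pi$ project onto the orthogonal complement of these matrices within the tangent space. By (EC.7), each round of the next epoch costs at most
$$C\|\Pi E\|_F^2+O(\|E\|_F^3).$$
The cubic term also covers flagged slots, which occur only when $\|E\|_F$ exceeds a fixed positive number.

Since $\Pi$ annihilates the matrix whose only nonzero row is $u_k$ in position $k$,
$$\operatorname{tr}(\Pi\Gamma^{-1})\le CD^{1/2}r(K+d_x)+CD^{3/2}\sum_k\|\hat u_k-u_k\|^2.$$
The next epoch therefore costs at most $C\sigma^2r(K+d_x)\sqrt D+o(1)$ in expectation. Summing over $O(\log T)$ epochs gives the upper bound.

### EC.4.3. Packing Bounds

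Suppose that unit vectors in $\mathbb R^r$ are at pairwise distances at least $\delta$, where $\delta\le2$. The balls of radius $\delta/2$ around them are disjoint and lie in the shell with radii $1\pm\delta/2$. Comparing volumes, their number is at most $2r(4/\delta)^{r-1}\le(16/\delta)^{r-1}$. Hence at least half of the slots have $\delta_k\le32K^{-1/(r-1)}$. This gives $\sum_k\delta_k^{-1}\ge K^{r/(r-1)}/64$.

Conversely, the unit vectors within angle $\phi$ of a given line have normalized measure at most $\sin^{r-1}\phi\le\phi^{r-1}$. With $\phi=K^{-1/(r-1)}$, we can start from the $r$ coordinate axes and add lines one at a time until there are $K$ lines at pairwise angles at least $\phi$. Unit vectors along these lines, embedded in $\mathbb R^{d_x}$, are the rows of the required instance. ∎
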